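# Optimal Rates for Estimating the Tail Index of the Solution of X = AX + B

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(A,B)$ be a non-degenerate pair of nonnegative random variables with $EA^\theta=1$ and finite moments of order $p>\theta$. The solution of $X=^d AX+B$ has tail index $\gamma=1/\theta$. When the law of $(A,B)$ is otherwise unknown, the minimax rate for estimating $\gamma$ from $n$ independent observations is shown to be $n^{-(p-\theta)/(2p-\theta)}$. A stationary trajectory of the recursion allows the faster rate $\max\{n^{-p/(2p+\theta)},n^{-(p-\theta)/p}\}$, which is optimal near every non-integer $\theta$. No smoothness, non-lattice or second order condition is assumed. For independent observations, a rate of strong convergence is obtained without knowledge of $p$. Hill's estimator, the modified Pickands' estimator and all other linear combinations of log order statistics with non-random weights miss the minimax rate once the constant defining the class is large enough.

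**Keywords** Tail index, Stochastic recurrence equation, Minimax rate, Strong convergence, Comparisons of estimators

**MR Subject Classification** 62G32, 62C20, 60H25

## §1. Introduction

Let $F$ be a distribution function such that $x^{1/\gamma}(1-F(x))$ stays between two positive constants as $x\to\infty$. The number $\gamma>0$ is the tail index of $F$, and we write $\theta=1/\gamma$. Two estimators of $\gamma$ based on the order statistics $X_{1,n}\le\cdots\le X_{n,n}$ are Hill's estimator [13] and the modified Pickands' estimator of Cheng and Pan (see [18]):
$$\widehat H_n=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \widehat P_{n,d}=\frac1{\log d}\log\frac{X_{n-k_1+1,n}}{X_{n-k_2+1,n}},\quad \frac{k_2}{k_1}\sim d .$$
Under a second order condition, Pan [18] found a rate of strong convergence for $\widehat P_{n,d}$ and compared the mean squared errors of the two estimators. If
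$$1-F(x)=C_1x^{-\theta}\{1+O(x^{-\alpha\theta})\},\tag{1.1}$$
both attain the rate $n^{-\alpha/(2\alpha+1)}$, which is optimal by Hall and Welsh [12]. Sharper bounds are in [8], and adaptive estimators are in [2, 5, 17].

A principal source of power tails is the equation
$$X=^dAX+B,\qquad A,B\ge0,\quad X\text{ independent of }(A,B),\tag{1.2}$$
which describes squared ARCH processes, perpetuities and random growth models (see [3]). Here $\theta$ solves $EA^\theta=1$. Kesten [15] and Goldie [11] proved that $x^\theta(1-F(x))$ converges when $\log A$ is non-arithmetic. However, (1.1) is not guaranteed. Goldie's polynomial remainder needs a spread-out law and a strip free of further roots of $EA^z=1$; for singular laws see [4]. In the arithmetic case, studied by Grincevičius and by Kevei [16], the tail need not even be regularly varying.

For the non-arithmetic model, consistency and asymptotic normality of $\widehat H_n$ are known for suitable $k$ (see [7]). The rate $n^{-1/2}$ is known in the GARCH(1,1) model, where the coefficients can be reconstructed from residuals [1]. We know of no minimax result when the law of $(A,B)$ is unrestricted. This paper shows that the optimal rate is then determined by $\theta$ and the number of moments of $(A,B)$.

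For $p>0$ and $L\ge2$, let $\mathcal P(p,L)$ be the set of laws of nonnegative pairs $(A,B)$ such that, for some $\theta\in[1/L,\,p-1/L]$,
$$EA^\theta=1,\quad EA^p+EB^p\le L,\quad EA^{\theta/2}\le1-\frac1L,\quad P\Big(B\ge\frac1L\Big)\ge\frac1L.\tag{1.3}$$
The variables $A$ and $B$ may be dependent. The last two conditions only quantify non-degeneracy: every pair with $EA^\theta=1$, $P(A=1)<1$, $P(B>0)>0$ and finite moments of order $p>\theta$ satisfies (1.3) for large $L$.

Let $(A_k,B_k)$ be independent copies of $(A,B)$, and put $\Pi_k=A_1\cdots A_k$, $\Pi_0=1$. The unique solution $F$ of (1.2) is the law of
$$X=\sum_{k\ge1}\Pi_{k-1}B_k.\tag{1.4}$$
We consider two schemes of observation.

**(I)** $X_1,\dots,X_n$ are independent with law $F$.

**(T)** $X_0,\dots,X_n$ is a stationary trajectory of $X_k=A_kX_{k-1}+B_k$.

The corresponding rates are
$$r_n=n^{-\frac{p-\theta}{2p-\theta}},\qquad \rho_n=\max\Big\{n^{-\frac p{2p+\theta}},\ n^{-\frac{p-\theta}p}\Big\}.$$

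Under (I), an estimator which does not use $p$ converges almost surely at the rate $r_n$, up to iterated logarithms (Section 3), and $r_n$ is the minimax rate on $\mathcal P(p,L)$ for large $L$ (Section 4). This is the Hall–Welsh rate for $\alpha=p/\theta-1$, although (1.1) may fail for every $\alpha>0$.

Under (T), the rate $\rho_n$ is attained, and it cannot be improved near any non-integer $\theta$ (Section 5). It is always polynomially faster than $r_n$, and it changes form when $p/\theta$ equals the golden ratio. Section 6 gives the comparison with $\widehat H_n$ and $\widehat P_{n,d}$ under (I). The lemmas are collected in Section 2.

Our starting point is that $\widehat P_{n,d}$ fits the two-term relation $1-F(x)=d\,(1-F(d^\gamma x))$ to the data. Under (I) we fit a general linear relation among the values of $1-F$, by linear programming. The relation is not identifiable, but one root of its transform is. This is in the spirit of Prony's method. The device of commuting a fitted filter with an unknown ideal one comes from adaptive filtering (see Juditsky and Nemirovski [14]).

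Under (T) we use the ratios $X_k/X_{k-1}$ at high levels, as in [9], and extrapolate them by local polynomials, separately for each dyadic scale of $A$. The exponent $p/(2p+\theta)$ also occurs in regression with a degenerate design [10].

## §2. Lemmas and Notation

The law of $(A,B)$ belongs to $\mathcal P(p,L)$. The letters $C,c$ denote positive constants depending only on $p$ and $L$, unless stated otherwise.

Fix a nondecreasing $C^\infty$ function $f$ with $f=0$ on $(-\infty,1]$ and $f=1$ on $[2,\infty)$. Put
$$G(y)=1-F(e^y),\qquad S(y)=Ef(Xe^{-y})=\int_1^2G(y+\log t)f'(t)\,dt .$$
Let $G_n,S_n$ be their empirical versions based on $X_1,\dots,X_n$, and let $\Delta_n=S_n-S$. Then
$$G(y+1)\le S(y)\le G(y),\qquad |S'|\le C,\qquad |\Delta_n(y)|\le C\int_y^{y+1}|G_n-G|.\tag{2.1}$$
The first relation also holds for $G_n,S_n$.

For a signed measure $\eta$ on $[0,\infty)$, write
$$\|\eta\|_s=\int e^{sz}|\eta|(dz),\qquad \Phi_\eta(s)=\int e^{sz}\eta(dz),\qquad \eta*h(y)=\int h(y-z)\,\eta(dz).$$
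Two elementary facts will be used repeatedly.

- If $|h(y)|\le e^{-sy}$ for $y\le u$, where $u\le\infty$, then $|\eta*h(y)|\le\|\eta\|_se^{-sy}$ for $y\le u$.
- If $Y_i\ge0$ and $EY_i^p\le K(1-c)^i$ for $i\ge0$, then $E(\sum Y_i)^p\le CK$. This follows from Minkowski's inequality for $p\ge1$ and from subadditivity for $p<1$.

**Lemma 2.1.** *$F$ also solves (1.2) for a pair $(A^*,B^*)$ with*
$$A^*\in\{0\}\cup(e,\infty),\quad E(A^*)^\theta=1,\quad E(A^*)^p+E(B^*)^p\le C,\quad P(B^*\ge1/L)\ge1/L .$$

**Proof.** Let $\tau=\inf\{k:\Pi_k>e\}$, and put
$$A^*=\Pi_\tau1\{\tau<\infty\},\qquad B^*=\sum_{k\le\tau}\Pi_{k-1}B_k\ge B_1 .$$
Splitting (1.4) at the stopping time $\tau$ gives (1.2) for this pair. Since $\Pi_{k-1}\le e$ on $\{\tau\ge k\}$,
$$E[\Pi_{k-1}^s;\tau\ge k]\le e^s(1-1/L)^{k-1},\qquad s\ge\theta/2 .$$
The case $s=p$ gives the moment bounds, because $(A_k,B_k)$ is independent of $\Pi_{k-1}1\{\tau\ge k\}$. The case $s=\theta$ lets us pass to the limit in the martingale identity $E\Pi_{\tau\wedge k}^\theta=1$, which gives $E(A^*)^\theta=1$. ∎

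In the next two proofs we use this pair and omit the stars.

**Lemma 2.2.** *$G(y)\le Ce^{-\theta y}$ for all $y$, and $G(y)\ge ce^{-\theta y}$ for $y\ge0$.*

**Proof.** Doob's inequality gives $P(\sup_k\Pi_k>x)\le x^{-\theta}$ for $x>0$. Each interval $I_i=(xe^{-i-1},xe^{-i}]$, $i\ge0$, contains $\Pi_k$ for at most one $k$. Hence
$$\sum_kE[\Pi_k^p;\Pi_k\in I_i]\le e^\theta(xe^{-i})^{p-\theta}.\tag{2.2}$$
Thus $Y_i=\sum_k\Pi_kB_{k+1}1\{\Pi_k\in I_i\}$ satisfies $EY_i^p\le C(xe^{-i})^{p-\theta}$, and $E(\sum Y_i)^p\le Cx^{p-\theta}$. On $\{\sup\Pi_k\le x\}$ we have $X=\sum Y_i$. Markov's inequality gives the upper bound.

For $x\ge1$ let $\sigma=\inf\{k:\Pi_k>Lx\}$. Since $P(\Pi_k\ne0)\to0$, optional stopping gives $E[\Pi_\sigma^\theta;\sigma<\infty]=1$. By (2.2),
$$E[\Pi_\sigma^p;\sigma<\infty]\le EA^p\sum_kE[\Pi_k^p;\Pi_k\le Lx]\le Cx^{p-\theta}.$$
Hölder's inequality now yields $P(\sigma<\infty)\ge cx^{-\theta}$. Finally, $X>x$ whenever $\sigma<\infty$ and $B_{\sigma+1}\ge1/L$. ∎

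The next lemma says that the tail satisfies a linear relation up to an error of order $x^{-p}$. For $p\le\theta+1$ it is a form of Goldie's renewal equation [11].

**Lemma 2.3.** *There is a signed measure $\kappa$ on $[0,\infty)$ such that*
$$\|\kappa\|_p\le C,\qquad\Phi_\kappa(\theta)=0,\qquad\Phi_\kappa'(\theta)=1,\qquad|\kappa*S(y)|\le Ce^{-py}\quad(y\in\mathbb R).$$

**Proof.** For $j=0,1,\dots$ put
$$\mu_j(dz)=\frac1{j!}E[B^j;A>0,\log A\in dz],\qquad \kappa_j(dz)=\delta_0(dz)-e^{-jz}\mu_0(dz).$$
The measures $\mu_j$ live on $(1,\infty)$, and $\|\kappa_j\|_p\le C$. For $g$ equal to $f$ or one of its derivatives, let $S_g(y)=Eg(Xe^{-y})$. We claim that, for $0<b\le p-\theta$ and $m=\lceil b\rceil$,
$$|\kappa_0*\cdots*\kappa_{m-1}*S_g(y)|\le C_g\,e^{-(\theta+b)y},\qquad y\in\mathbb R.\tag{2.3}$$

For $a,v\ge0$,
$$\Big|g(a+v)-\sum_{j<m}g^{(j)}(a)\frac{v^j}{j!}\Big|\le C_g\big(v^b1\{a>1/2\}+1\{v>1/2\}\big).$$
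Indeed, for $a\le1/2$ the sum vanishes, and so does $g(a+v)$ unless $v>1/2$. For $a>1/2$ the left side is at most $C_g\min(v^m,v^{m-1})\le C_gv^b$.

Take $a=AXe^{-y}$ and $v=Be^{-y}$. By Lemma 2.2, applied conditionally on $(A,B)$, the right side has expectation at most $C_ge^{-(\theta+b)y}E(B^bA^\theta+B^{\theta+b})$. Therefore, on the whole line,
$$\kappa_0*S_g(y)=\sum_{j=1}^{m-1}e^{-jy}\,\mu_j*S_{g^{(j)}}(y)+O(e^{-(\theta+b)y}).\tag{2.4}$$
For $m=1$ this is (2.3).

For $m>1$ we use induction and convolve (2.4) with $\kappa_1*\cdots*\kappa_{m-1}$. Notice that
$$\kappa_i*(e^{-j\,\cdot}h)(y)=e^{-jy}\,\kappa_{i-j}*h(y),\qquad i\ge j.$$
So the factors $\kappa_j,\dots,\kappa_{m-1}$ turn the $j$th term of (2.4) into
$$e^{-jy}\,\mu_j*\kappa_0*\cdots*\kappa_{m-j-1}*S_{g^{(j)}}(y).$$
This is $O(e^{-(\theta+b)y})$, by (2.3) for $b-j$ and the bound $\|\mu_j\|_{\theta+b-j}\le EB^jA^{\theta+b-j}\le C$. The remaining factors preserve this order, and all factors preserve the order of the remainder in (2.4). Hence (2.3) holds.

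Now take $g=f$ and $b=p-\theta$. The transform of $\kappa_0*\cdots*\kappa_{m-1}$ is $\prod_{j<m}(1-\Phi_{\mu_0}(s-j))$. We have $\Phi_{\mu_0}(\theta)=1$, $\Phi_{\mu_0}'(\theta)\ge1$ and $\Phi_{\mu_0}(\theta-j)\le e^{-j}$. So the transform vanishes at $\theta$, and its derivative there is at most $-\prod_{j\ge1}(1-e^{-j})$. Dividing by this derivative gives $\kappa$. ∎

Conversely, the transform of any relation that fits the tail must nearly vanish at $\theta$.

**Lemma 2.4.** *For every signed measure $\eta$ on $[0,\infty)$ with $\|\eta\|_p<\infty$ and every $u$,*
$$|\Phi_\eta(\theta)|\le Ce^{-(p-\theta)u}\Big(\|\eta\|_p+\sup_{y\le u}e^{py}|\eta*S(y)|\Big).$$

**Proof.** Let $\nu(dz)=e^{\theta z}\kappa(dz)$, which has total mass zero. On $[0,\infty)$ put $N(z)=\nu((z,\infty))$ and $K(dz)=e^{-\theta z}N(z)\,dz$. Fubini's theorem gives
$$\|K\|_p\le\frac{\|\kappa\|_p}{p-\theta},\qquad\int_0^\infty N=\Phi_\kappa'(\theta)=1.$$
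The function $h(y)=e^{\theta y}S(y)$ is bounded and continuous, and $h\ge c$ on $[0,\infty)$. Consider
$$q(y)=e^{\theta y}K*S(y)=\int_0^\infty N(z)h(y-z)\,dz=\int\nu(dz)\int_{y-z}^yh .$$
Then $q'(y)=-\nu*h(y)=-e^{\theta y}\kappa*S(y)=O(e^{-(p-\theta)y})$. So $q$ has a limit $q_\infty$ at $+\infty$, and
$$K*S(y)=q_\infty e^{-\theta y}+O(e^{-py}),\qquad y\in\mathbb R.$$
Since $\int N=1$, the averages of $q$ and $h$ over $[0,T]$ differ by $o(1)$ as $T\to\infty$. Hence $q_\infty\ge c$.

Evaluate $\eta*(K*S)=K*(\eta*S)$ at $u$. The left side is $q_\infty\Phi_\eta(\theta)e^{-\theta u}+O(\|\eta\|_pe^{-pu})$. The modulus of the right side is at most $\|K\|_pe^{-pu}\sup_{y\le u}e^{py}|\eta*S(y)|$. ∎

**Lemma 2.5.** *Let $x\ge1$. Suppose that $|g|\le1$, that $g=0$ on $[0,x]$, and that $g$ has Lipschitz constant $1/x$. Then under (T),* $\operatorname{Var}\sum_{k=1}^ng(X_k)\le Cnx^{-\theta}$.

**Proof.** Let $s=\min(1,\theta/2)$, so that $EA^s\le1-c$. Write $X_k=\Pi_kX_0+Y_k$, with $(\Pi_k,Y_k)$ independent of $X_0$. The difference $D=g(X_k)-g(Y_k)$ satisfies $|D|\le2(\Pi_kX_0/x)^s$. Hence
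$$|\operatorname{Cov}(g(X_0),g(X_k))|=|\operatorname{Cov}(g(X_0),D)|\le2(1-c)^k\big\{E[(X/x)^s;X>x]+P(X>x)EX^s\big\}.$$
By Lemma 2.2 this is at most $C(1-c)^kx^{-\theta}$. Sum over $k$. ∎

Our estimators involve a tuning constant $M$, with $M_0\le M\le\log\log n$ for a sufficiently large $M_0=M_0(p,L)$. They start from $\widehat P_{n,d}$ with $k_1=\lceil n^{1/2}\rceil$, $k_2=\lceil n^{3/4}\rceil$ and $d=k_2/k_1$. Let $\tilde\theta$ be the multiple of $1/\log n$ in $[1/M,M]$ nearest to $1/\widehat P_{n,d}$, or the smallest such multiple if $1/\widehat P_{n,d}$ is undefined. Put
$$J_n=[\tilde\theta-M/\log n,\ \tilde\theta+M/\log n].$$
From now on $n$ is large. In particular $J_n\subset[1/(2M),2M]$.

**Lemma 2.6.** *There is $C_0=C_0(p,L)$ such that $\Omega_n=\{|\tilde\theta-\theta|\le C_0/\log n\}$ satisfies $P(\Omega_n^c)\le Ce^{-c\sqrt n}$ under (I) and $P(\Omega_n^c)\le Cn^{-1/2}$ under (T).*

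**Proof.** Let $k\in\{k_1,k_2\}$ and $y_\pm=\gamma\log(n/k)\pm C'$. By Lemma 2.2 we can choose $C'$ so that $nS(y_-)\ge2k$ and $nS(y_+-1)\le k/2$. By (2.1), $y_-\le\log X_{n-k+1,n}\le y_+$ unless $n|\Delta_n|\ge k/2$ at $y_-$ or at $y_+-1$. At these points $n\Delta_n$ has variance at most $Ck$, by Lemma 2.2 or Lemma 2.5. Apply Bernstein's inequality under (I) and Chebyshev's inequality under (T). Outside the exceptional event, $|\widehat P_{n,d}-\gamma|\le2C'/\log d$. ∎

We take $M_0\ge C_0$, so that $\theta\in J_n$ on $\Omega_n$. Denote
$$\lambda_n=\frac{\log\log n}n,\qquad R=\frac{\log(1/\lambda_n)}{\tilde\theta},\qquad\mathcal G=[0,R]\cap n^{-1}\mathbb Z .$$
A *filter* is a signed measure $\eta$ on $\mathcal G$ with $\Phi_\eta'(\tilde\theta)=1$. Let $t(\eta)$ be the smallest minimizer of $|\Phi_\eta|$ on $J_n$.

**Lemma 2.7.** *On $\Omega_n$ the following statements hold.*

(1) *There is a filter $\eta_n$ with $\|\eta_n\|_{p+1/\log n}\le C$ and $|\eta_n*S(y)|\le C(e^{-py}+1/n)$ on $[0,R]$.*

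(2) *Let $0\le u\le\min(R,p^{-1}\log n)$. If a filter $\eta$ satisfies $\|\eta\|_p\le M$ and $|\eta*S(y)|\le De^{-py}$ on $\mathcal G\cap[0,u]$, then*
$$|t(\eta)-\theta|\le C(M+D)e^{-(p-\theta)u}.$$

**Proof.** (1) Restrict $\kappa$ to $[0,R]$ and move its mass down to the nearest point of $\mathcal G$. This changes $\kappa*S$ by at most $C(e^{-pR}+1/n)$. The new measure has the required norm, because $R\le C\log n$. The derivative of its transform at $\tilde\theta$ is $1+O(1/\log n)$, because $p-\theta\ge1/L$. Divide by this derivative.

(2) For $y<0$ we have $|\eta*S(y)|\le M$. Between consecutive grid points $\eta*S$ varies by at most $CM/n\le CMe^{-pu}$. So Lemma 2.4 gives $|\Phi_\eta(\theta)|\le C(M+D)e^{-(p-\theta)u}$. On $J_n$ we have $|\Phi_\eta''|\le CM$, and hence $\Phi_\eta'\ge1-CM^2/\log n\ge1/2$. Therefore
$$|t(\eta)-\theta|\le2|\Phi_\eta(t(\eta))-\Phi_\eta(\theta)|\le4|\Phi_\eta(\theta)|.\qquad∎$$

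## §3. Strong Convergence for Independent Observations

Call a multiple $s\in(0,\log n]$ of $1/\log n$ *feasible* if some filter $\eta$ satisfies
$$\|\eta\|_s\le M,\qquad|\eta*S_n(y)|\le M\big(e^{-sy}+\lambda_n^{1/2}e^{-\tilde\theta y/2}\big)\quad(y\in\mathcal G).\tag{3.1}$$
This is a finite linear feasibility problem. Let $\eta^*$ be the solution of least Euclidean norm for the largest feasible $s$, and put $\gamma_n^*=1/t(\eta^*)$. If no $s$ is feasible, put $\gamma_n^*=1/\tilde\theta$.

**Theorem 3.1.** *Assume (I), with the law of $(A,B)$ in $\mathcal P(p,L)$. If $M=M_n$ satisfies $M_0(p,L)\le M_n\le\log\log n$ for large $n$, then*
$$\limsup_{n\to\infty}\frac1{M_n}\Big(\frac n{\log\log n}\Big)^{\frac{p-\theta}{2p-\theta}}|\gamma_n^*-\gamma|\le C\quad a.s.$$

If $M_n\to\infty$, however slowly, one estimator serves for all $p$ and $L$. When $A$ and $B$ have moments of all orders, its error is $O(n^{-1/2+\varepsilon})$ a.s. for every $\varepsilon>0$.

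**Proof.** By Lemma 2.6, $\Omega_n$ occurs for all large $n$, a.s. On $\Omega_n$, the functions $e^{-\tilde\theta y}$ and $e^{-\theta y}$ are within constant factors of each other on $[0,R]$, and both are at least $c\lambda_n$ there.

For each integer $j\ge0$, $n\int_j^{j+2}|G_n-G|$ is a submartingale in $n$. Let $T_j$ be its maximum over $n\le2^m$, and let $q=4\log m$. Doob's inequality and the moment form of Bernstein's inequality give
$$(ET_j^q)^{1/q}\le C\{(q2^me^{-\theta j})^{1/2}+q\}.$$
The probability that $T_j$ exceeds $e$ times this bound is at most $m^{-4}$. Sum over $j\le Cm$, and use the Borel–Cantelli lemma and (2.1). Almost surely, for large $n$,
$$|\Delta_n(y)|\le Cw(y)\quad(y\le R),\qquad w(y):=e^{-py}+\lambda_n^{1/2}e^{-\theta y/2}.$$
For $y<0$ this is trivial. Since $w(y-z)\le e^{pz}w(y)$ for $z\ge0$, every filter satisfies
$$|\eta*\Delta_n(y)|\le C\|\eta\|_p\,w(y),\qquad y\le R.\tag{3.2}$$

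By (3.2) and Lemma 2.7(1), $\eta_n$ satisfies (3.1) for the multiple $s$ of $1/\log n$ in $[p,p+1/\log n)$, provided that $M_0$ is large. So the largest feasible $s$ is at least $p$. Consequently $\|\eta^*\|_p\le M$, and (3.1) and (3.2) give $|\eta^**S|\le CMw$ on $\mathcal G$.

For $y\le u:=\log(1/\lambda_n)/(2p-\theta)$ we have $w(y)\le2e^{-py}$. Lemma 2.7(2) with this $u$ completes the proof. ∎

## §4. Mean Squared Error and the Optimal Rate for Independent Observations

In this section and the next, $p$ is known, $M\ge M_0$ is fixed, and constants may depend on $M$. Put $\tilde u=\log n/(2p-\min(\tilde\theta,p))$. Among the filters with $\|\eta\|_p\le M$, let $\hat\eta$ minimize
$$Q(\eta)=\max_{y\in\mathcal G,\ y\le\tilde u}e^{py}|\eta*S_n(y)|,$$
with ties broken by the Euclidean norm. Put $\hat\gamma_n=1/t(\hat\eta)$, or $1/\tilde\theta$ if there is no such filter.

**Theorem 4.1.** *Under (I), $E(\hat\gamma_n-\gamma)^2\le Cr_n^2$ for large $n$, uniformly on $\mathcal P(p,L)$.*

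**Proof.** Let $u=\log n/(2p-\theta)$, so that $e^{-(p-\theta)u}=r_n$. On $\Omega_n$ we have $|\tilde u-u|\le C'$ and $\tilde u\le\min(R,p^{-1}\log n)$. By (2.1),
$$Z:=\sup_{y\le u+C'}e^{py}|\Delta_n(y)|\le1+C\int_0^{u+C'+1}e^{py}|G_n(y)-G(y)|\,dy .$$
Minkowski's inequality and Lemma 2.2 give
$$(EZ^2)^{1/2}\le1+Cn^{-1/2}e^{(p-\theta/2)u}\le C.$$

On $\Omega_n$, Lemma 2.7(1) yields $Q(\hat\eta)\le Q(\eta_n)\le C(1+Z)$. So Lemma 2.7(2) applies to $\hat\eta$ at the level $\tilde u$, with $D=Q(\hat\eta)+MZ$. It gives $|\hat\gamma_n-\gamma|\le C(1+Z)r_n$. Outside $\Omega_n$ the error is bounded, and Lemma 2.6 applies. ∎

**Theorem 4.2.** *Assume (I), and let $0<\theta_0<p$. There are $L$ and $c>0$, depending only on $p$ and $\theta_0$, with the following property. For every large $n$ and every estimator $T_n$, some law in $\mathcal P(p,L)$ with $|\theta-\theta_0|\le1/\log n$ satisfies*
$$P(|T_n-\gamma|\ge cr_n)\ge c .$$

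**Proof.** We use Le Cam's two-point method [20, Chapter 2]. It suffices to find two laws whose exponents differ by order $r_n$ and for which the total variation distance between the laws of the data stays away from 1. Recall that the Kullback–Leibler divergence $\mathrm{KL}$ is at most the $\chi^2$ divergence, and that the total variation distance is at most $1-e^{-\mathrm{KL}}/2$.

Let $u=\log n/(2p-\theta_0)$, $\delta=e^{-(p-\theta_0)u}$ and $\theta_1=\theta_0+\delta$. Consider two densities for $\log X$ on $[0,\infty)$, in the manner of [12]:
$$g_0(y)=\theta_0e^{-\theta_0y},\qquad g_1(y)=c_1g_0(y)e^{-\delta(y-u)_+},\qquad c_1=1+O(\delta e^{-\theta_0u}).$$
We have $|g_1/g_0-1|\le C\delta\{e^{-\theta_0u}+(y-u)_+\}$. So the $\chi^2$ divergence is at most $C\delta^2e^{-\theta_0u}=C/n$, and the divergence $\mathrm{KL}$ between the samples is bounded.

It remains to realize both laws by (1.2). As in [16], we use pairs with $AB=0$. The function $e^{\theta_iy}g_i(y)$ is nondecreasing, so
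$$b_i(y)=g_i(y)-e^{-\theta_i}g_i(y-1)\ge0,\qquad\int b_i=1-e^{-\theta_i}.$$
Let $(A,B)=(e,0)$ with probability $e^{-\theta_i}$. Otherwise let $A=0$, and let $\log B$ have the sub-probability density $b_i$. Then $EA^{\theta_i}=1$, and the law given by $g_i$ solves (1.2).

Moreover $b_i\le\delta g_i$ on $[1,u+1]$ and $b_i=0$ beyond. Hence $EB^p\le e^p+C\delta e^{(p-\theta_0)u}\le C$. The other conditions in (1.3) are immediate for large $L$. ∎

## §5. Mean Absolute Error and the Optimal Rate for a Trajectory

We estimate $\varphi(s)=EA^s$ from the ratios $X_k/X_{k-1}=A_k+B_k/X_{k-1}$. The function $\chi(a)=f(a)-f(a/2)$ is nonnegative and supported in $[1,4]$, and $\sum_{i\in\mathbb Z}\chi(2^{-i}a)=1$ for $a>0$. Put
$$f_{i,s}(a)=a^s\chi(2^{-i}a).$$

Write $t=\tilde\theta$ and $i_+=\max(i,0)$, and denote
$$I=\{i\in\mathbb Z:n^{-1/t}\le2^i\le n^{1/p}\},\qquad x_i=\big(n2^{(i_+-2i)p}\big)^{\frac1{2p+t}},\qquad N_i=nx_i^{-t}.$$
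For $i\in I$ we have $1\le x_i\le n^{1/t}$, so $N_i\ge1$. Let $m=\lfloor p\rfloor$ and $V(u)=(1,u,\dots,u^m)^\top$. Put $w_{ik}=f(X_{k-1}/x_i)$ and $V_{ik}=V(x_i/X_{k-1})$. Omitting the terms with $w_{ik}=0$, define
$$\widehat\Gamma_i=\frac1{N_i}\sum_{k=1}^nw_{ik}V_{ik}V_{ik}^\top,\qquad\widehat z_i(g)=\frac1{N_i}\sum_{k=1}^nw_{ik}V_{ik}\,g\Big(\frac{X_k}{X_{k-1}}\Big).$$
Let $\hat v_i$ be the first row of $\widehat\Gamma_i^{-1}$ if the least eigenvalue of $\widehat\Gamma_i$ is at least $1/M$. Otherwise let $\hat v_i=0$. Put
$$\hat\varphi(s)=\sum_{i\in I}\hat v_i\,\widehat z_i(f_{i,s}).$$
Finally, let $\check\theta$ be the smallest minimizer of $|\hat\varphi-1|$ on $J_n$, and let $\check\gamma_n=1/\check\theta$.

**Theorem 5.1.** *Under (T), $E|\check\gamma_n-\gamma|\le C\rho_n$ for large $n$, uniformly on $\mathcal P(p,L)$.*

**Proof.** On $\Omega_n$, $\tilde\theta$ takes one of at most $2C_0+1$ non-random values. We first fix such a value $t$ and carry out the construction with it. Then $x^{-t}$ and $x^{-\theta}$ are within constant factors for $1\le x\le n^{1/t}$, and $|i|\le C\log n$ on $I$.

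*Step 1: the scales.* Put $b_i=2^ix_i$. The choice of $x_i$ gives $b_{i+1}/b_i\ge1+c$ and
$$\varepsilon_i:=2^{it}b_i^{-p}=2^{it-i_+p/2}N_i^{-1/2}.$$
For $i\le0$ we have $\varepsilon_i=\varepsilon_0\,2^{it(p+t)/(2p+t)}$, where $\varepsilon_0=n^{-p/(2p+t)}$. For $i\ge0$, $\log\varepsilon_i$ is affine in $i$, and the formula for $\varepsilon_i$ equals $n^{-(p-t)/p}$ at $2^i=n^{1/p}$. Also $N_i\ge N_0\ge n^{1/2}$ for $i\ge0$. Hence
$$\max_{i\in I}\varepsilon_i\le C\rho_n,\qquad\sum_{i\le0}\varepsilon_i\le C\rho_n,\qquad\sum_{i\in I}\varepsilon_iN_i^{-1/2}\le C\rho_n.\tag{5.1}$$

*Step 2: the design.* By Lemma 2.2 there is a constant $K\ge2$ with $P(x<X\le Kx)\ge cx^{-\theta}$ for $x\ge1$. So $x_i/X$ falls in each of the separated intervals $[K^{-2j-2},K^{-2j-1}]$, $0\le j\le m$, with probability at least $cx_i^{-\theta}$. When it does, $f(X/x_i)=1$.

By Lagrange interpolation, a polynomial of degree at most $m$ with a unit coefficient vector has modulus at least $c$ throughout one of these $m+1$ intervals. Thus the least eigenvalue of $\Gamma_i=E\widehat\Gamma_i$ is at least a constant $c(p,L)$, which exceeds $2/M$ if $M_0$ is large.

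Lemma 2.5, applied to each entry, gives $E|\widehat\Gamma_i-\Gamma_i|^2\le C/N_i$. If $v_i$ is the first row of $\Gamma_i^{-1}$, it follows that
$$|v_i|+|\hat v_i|\le C,\qquad P(\hat v_i=0)\le C/N_i,\qquad E|\hat v_i-v_i|^2\le C/N_i.\tag{5.2}$$

*Step 3: bias and variance.* For $i\in I$, let $g_i$ be a smooth function supported in $[2^i,2^{i+2}]$ with $|g_i^{(j)}|\le2^{i(t-j)}$ for $0\le j\le m+1$. We show that
$$E\Big|\sum_{i\in I}\big\{\hat v_i\widehat z_i(g_i)-Eg_i(A)\big\}\Big|\le C\rho_n.\tag{5.3}$$

Let $0\le u\le1$. On $\{B\le b_i\}$, approximate $g_i(A+Bu/x_i)$ by its Taylor polynomial of degree $m$ in $u$. On $\{B>b_i\}$, approximate it by $g_i(A)$. Taking expectations, we obtain a vector $\beta_i$, with first coordinate $Eg_i(A)$, such that
$$|Eg_i(A+Bu/x_i)-V(u)^\top\beta_i|\le2\varepsilon_ia_i,\qquad a_i=b_i^p\,E\min\{1,(B/b_i)^{m+1}\}.$$
Since $m+1>p$ and the $b_i$ grow geometrically, $\sum a_i\le C\,EB^p\le C$. Therefore
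$$\widehat z_i(g_i)=\widehat\Gamma_i\beta_i+D_i+W_i,\qquad E|D_i|\le C\varepsilon_ia_i,$$
where $W_i$ is the martingale sum
$$W_i=\frac1{N_i}\sum_kw_{ik}V_{ik}\big\{g_i(X_k/X_{k-1})-E[g_i(X_k/X_{k-1})\mid X_{k-1}]\big\}.$$

Given $X_{k-1}\ge1$, the probability that $g_i(X_k/X_{k-1})\ne0$ is at most $\pi_i=P(A+B\ge2^i)$. Moreover $\sum_{i\ge0}2^{ip}\pi_i\le C$. Hence
$$E|W_i|^2\le C2^{2it}\pi_i/N_i=C\varepsilon_i^22^{i_+p}\pi_i\le C\varepsilon_i^2 .$$
The sum $\sum_iv_iW_i$ is also a martingale sum, and at most two of the $g_i$ are non-zero at any point. So, by (5.1),
$$E\Big(\sum_iv_iW_i\Big)^2\le C\sum_i\varepsilon_i^22^{i_+p}\pi_i\le C\rho_n^2 .$$

The sum in (5.3) equals
$$\sum v_iW_i+\sum\hat v_iD_i+\sum(\hat v_i-v_i)W_i-\sum1\{\hat v_i=0\}Eg_i(A).$$
The first two sums have mean modulus at most $C\rho_n$. By (5.2) and $|Eg_i(A)|\le2^{it}\pi_i$, the $i$th terms of the last two sums have mean modulus at most $C\varepsilon_iN_i^{-1/2}$. Now (5.1) gives (5.3).

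*Step 4: inversion.* Let $J=[t-M/\log n,\,t+M/\log n]$ and $\varphi_I(s)=\sum_{i\in I}Ef_{i,s}(A)$. For $s\in J$, (5.3) applies to $g_i=f_{i,s}/C$ and to $g_i=\partial_sf_{i,s}/(C\log n)$. Thus
$$E\sup_J|\hat\varphi-\varphi_I|\le E|\hat\varphi(t)-\varphi_I(t)|+\int_JE|\hat\varphi'(s)-\varphi_I'(s)|\,ds\le C\rho_n .$$
Also, on $J$,
$$0\le\varphi(s)-\varphi_I(s)\le(4n^{-1/t})^s+E[A^s;A>n^{1/p}]\le C\rho_n .$$
Summing over the possible values of $t$, we get $E[\sup_{J_n}|\hat\varphi-\varphi|;\Omega_n]\le C\rho_n$.

Convexity and (1.3) give $|\varphi(s)-1|\ge2|s-\theta|/(L\theta)$ for $\theta/2\le s\le p$. On $\Omega_n$ we therefore have
$$|\check\theta-\theta|\le C|\varphi(\check\theta)-1|\le2C\sup_{J_n}|\hat\varphi-\varphi|.$$
Outside $\Omega_n$ the error is bounded, and $P(\Omega_n^c)\le Cn^{-1/2}\le C\rho_n$. ∎

The term $n^{-p/(2p+\theta)}$ is the larger one in $\rho_n$ exactly when $p^2-p\theta-\theta^2>0$, that is, when $p/\theta>(1+\sqrt5)/2$.

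**Theorem 5.2.** *Let $0<\theta_0<p$. If $p/\theta_0>(1+\sqrt5)/2$, assume that $\theta_0$ is not an integer. Then the conclusion of Theorem 4.2 holds under (T), with $\rho_n$ in place of $r_n$.*

**Proof.** Let $W$ have density $(p+1)(1+w)^{-p-2}$ on $(0,\infty)$. For small $q\ge0$ and $b\ge1$ with $qb^p\le1$, let $\Lambda_0$ be the following law of $(A,B)$:

- with probability $1/2$, it is $(0,1)$;
- with probability $1/2-q$, it is $(\sigma W,0)$;
- with probability $q$, $(A,B/b)$ is uniform on $[1,2]^2$.

Here $\sigma$ is chosen so that $EA^{\theta_0}=1$, and it stays between positive constants. The Cauchy–Schwarz inequality gives $EA^{\theta/2}\le P(A>0)^{1/2}$ whenever $EA^\theta=1$. So $\Lambda_0$ and the perturbations $\Lambda_1$ below satisfy (1.3) with a fixed $L$.

For these laws, $\varphi'$ stays between positive constants near $\theta_0$. A small change in $EA^{\theta_0}$ therefore moves the exponent to a value $\theta_1$ at a distance of the same order.

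Under $\Lambda_0$ the series (1.4) stops after two terms on average. By coupling, the stationary laws $F_0,F_1$ differ in total variation by at most twice as much as $\Lambda_0,\Lambda_1$, and this will tend to zero. Hence it suffices to compare the two chains when both start from $F_1$.

*The rate $n^{-(p-\theta_0)/p}$.* Take $q=0$ and
$$\Lambda_1=(1-1/n)\Lambda_0+n^{-1}\delta_{(n^{1/p},\,0)}.$$
Then $EA^p$ grows by at most 1, while $EA^{\theta_0}$ grows by $n^{-(p-\theta_0)/p}-1/n$. The two trajectories can be coupled to agree with probability $(1-1/n)^n$. The two-point method gives the bound.

*The rate $n^{-p/(2p+\theta_0)}$, for non-integer $\theta_0$.* Take $b=n^{1/(2p+\theta_0)}$ and $q=b^{-p}$. Fix an integer $l\ge p+1$ and a non-zero smooth function $\zeta(a,v)\ge0$, with compact support in $(1,2)^2$ and $|\partial_a^l\zeta|\le1$. Obtain $\Lambda_1$ by replacing the uniform density of $(A,B/b)$ with $1+\partial_a^l\zeta$. This changes $EA^{\theta_0}$ by
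$$(-1)^lq\,\theta_0(\theta_0-1)\cdots(\theta_0-l+1)\iint a^{\theta_0-l}\zeta(a,v)\,da\,dv,$$
which is a non-zero constant times $q=n^{-p/(2p+\theta_0)}$.

Fix a state $x>0$ and put $\epsilon=x/b$. The two laws of $(Ax+B)/b$ differ by the density
$$D(w)=q\int(\partial_a^l\zeta)(a,w-a\epsilon)\,da=q\epsilon^l\int(\partial_v^l\zeta)(a,w-a\epsilon)\,da,$$
where the second form follows by integration by parts. So $D$ is supported in $[1+\epsilon,2+2\epsilon]$, and $|D|\le Cq\min(\epsilon^l,1/\epsilon)$.

On this interval, the component $(\sigma W,0)$ contributes to both laws a density at least $c\min(\epsilon^{p+1},1/\epsilon)$. Hence the $\chi^2$ divergence between the transition laws from $x$ is at most
$$Cq^2\min(1,\epsilon^{2l-p-1})\le Cq^2\min\{1,(x/b)^p\}.$$
By the chain rule and Lemma 2.2, the divergence $\mathrm{KL}$ of the stationary $\Lambda_1$-trajectory from the $\Lambda_0$-trajectory with the same initial law is at most $Cnq^2b^{-\theta_1}\le C$. The two-point method completes the proof. ∎

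The first coupling also makes the coefficients agree. Thus, for $p/\theta\le(1+\sqrt5)/2$, observing the pairs $(A_k,B_k)$ themselves would not improve on the rate of $\check\gamma_n$.

## §6. Comparison with $\widehat H_n$ and $\widehat P_{n,d}$

We return to (I). Fix $\gamma,\lambda>0$, and let $Y$ be standard exponential. Let $\mathcal Q$ be the family of laws of $e^{v(Y)}$, where
$$v(x)=\gamma\int_0^x\{1+a\cos(\xi z+\phi)\}\,dz,\qquad|a|\le\tfrac12,\quad\xi\ge\lambda,\quad\phi\in\mathbb R .$$
The cosine has a period $\tau\in(\pi/\lambda,2\pi/\lambda]$, and $v(x+\tau)=v(x)+\gamma\tau$. Take $(A,B)=(e^{\gamma\tau},0)$ if $Y\ge\tau$, and $(A,B)=(0,e^{v(Y)})$ otherwise. By lack of memory, the law of $e^{v(Y)}$ solves (1.2).

For every $p>\theta$, all these pairs lie in one class $\mathcal P(p,L)$. By Theorem 4.1, the rate $n^{-1/2+\delta}$ is therefore attainable uniformly on $\mathcal Q$, for every $\delta>0$. Denote
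$$\epsilon(T)=\gamma^{-1}\sup_{\mathcal Q}\{E(T-\gamma)^2\}^{1/2}.$$

**Theorem 6.1.** *There are $c>0$ and $\omega<1$, depending only on $\lambda$ and with $\omega\le2\lambda$, such that for all $n\ge2$:*

(1) $\epsilon(\widehat H_n)\ge c$ *for every non-random $k$;*

(2) $\epsilon(\widehat P_{n,d})\ge c/\log n$ *for all non-random $k_1<k_2$ and $d>1$;*

(3) $\epsilon(T)\ge\frac13\{n(5+\log n)\}^{-\omega/2}$ *for every $T=\sum c_i\log X_{i,n}$ with non-random weights.*

Part (3) covers the kernel estimators of [6]. Given $p>\theta$, take $\lambda<(p-\theta)/(2p-\theta)$. Then all these linear estimators are polynomially slower than $\hat\gamma_n$ on $\mathcal P(p,L)$ for large $L$.

**Proof.** With $X_{0,n}=1$, write
$$T=\sum_{j=1}^nK_j\,j\log\frac{X_{n-j+1,n}}{X_{n-j,n}}.$$
Let $Y_{j,n}$ be exponential order statistics. For $\operatorname{Re}z\le1/2$ put
$$m_j(z)=Ee^{zY_{n-j+1,n}}=\prod_{l=j}^n\frac l{l-z},\qquad\psi(z)=\sum_jK_jm_j(z).$$
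Rényi's representation gives $E\,j\{v(Y_{n-j+1,n})-v(Y_{n-j,n})\}=Ev'(Y_{n-j+1,n})$. Hence
$$ET=\gamma\psi(0)+\gamma a\operatorname{Re}\{e^{i\phi}\psi(i\xi)\}.$$
For $a=0$ we also have $\operatorname{Var}T=\gamma^2\sum K_j^2$. Writing $\epsilon=\epsilon(T)$, we conclude that
$$|\psi(0)-1|\le\epsilon,\qquad\sum K_j^2\le\epsilon^2,\qquad|\psi(i\xi)|\le2\epsilon\quad(|\xi|\ge\lambda).\tag{6.1}$$
Notice that $|m_j(i\xi)|^2\ge\prod_{l\ge1}(1+\xi^2/l^2)^{-1}\ge c$ for $\lambda\le\xi\le\lambda+1$.

(1) For $\widehat H_n$ we have $\psi(z)=m_{k+1}(z)/(1-z)$. Take $z=i\lambda$ in (6.1).

(2) For $\widehat P_{n,d}$,
$$\psi(z)=\frac{m_{k_1}(z)-m_{k_2}(z)}{z\log d},\qquad\psi(0)=\frac h{\log d},\qquad h=\sum_{l=k_1}^{k_2-1}\frac1l\le1+\log n .$$
The argument of $m_{k_1}(i\xi)/m_{k_2}(i\xi)$ is $\Theta(\xi)=\sum_{l=k_1}^{k_2-1}\arctan(\xi/l)$, and $\Theta'\ge ch$ on $[\lambda,\lambda+1]$. So $|\sin\Theta(\xi)|\ge c\min(h,1)$ at some point of this interval. At that point $|\psi(i\xi)|\ge c\,\psi(0)\min(1,1/h)$. Now use (6.1).

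(3) Since $(2l/(2l-1))^2\le l/(l-1)$ for $l\ge2$, we have $\sum_jm_j(1/2)^2\le n(5+\log n)$. Therefore
$$|\psi(z)|\le\epsilon\{n(5+\log n)\}^{1/2},\qquad\operatorname{Re}z\le1/2 .$$
Remove the two slits $\{i\xi:|\xi|\ge\lambda\}$ from the half-plane $\operatorname{Re}z<1/2$. Let $\omega$ be the harmonic measure at $0$ of the line $\operatorname{Re}z=1/2$ in this domain. The slits have positive harmonic measure, so $\omega<1$. The function $2\operatorname{Re}\sqrt{z^2+\lambda^2}$ is harmonic and nonnegative in the domain, and it is at least 1 on the line. So $\omega\le2\lambda$.

By the two-constants theorem [19], $|\psi(0)|$ is at most the geometric mean of the bounds on the line and on the slits, with weights $\omega$ and $1-\omega$. Thus
$$1-\epsilon\le|\psi(0)|\le2\epsilon\{n(5+\log n)\}^{\omega/2},$$
which proves (3). ∎

These lower bounds persist for regularly varying tails. Multiply $A$ by $U^\gamma$, with $U$ independent and uniform on $[1-\delta,1+\delta]$, $0<\delta\le1/2$. The new pairs lie in a common class $\mathcal P(p,L)$ and have the same $\gamma$. They are non-arithmetic, so $x^\theta(1-F(x))$ converges to a positive constant. As $\delta\to0$, their solutions converge weakly to the members of $\mathcal Q$. By Fatou's lemma, Theorem 6.1 remains true with the supremum taken over these laws.

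## References

[1] Berkes, I., Horváth, L. & Kokoszka, P., Estimation of the maximal moment exponent of a GARCH(1,1) sequence, *Econometric Theory*, **19**(2003), 565–586.

[2] Boucheron, S. & Thomas, M., Tail index estimation, concentration and adaptivity, *Electron. J. Statist.*, **9**(2015), 2751–2792.

[3] Buraczewski, D., Damek, E. & Mikosch, T., Stochastic models with power-law tails: the equation X = AX + B, Springer, 2016.

[4] Buraczewski, D., Damek, E. & Przebinda, T., On the rate of convergence in the Kesten renewal theorem, *Electron. J. Probab.*, **20**(2015).

[5] Carpentier, A. & Kim, A. K. H., Adaptive and minimax optimal estimation of the tail coefficient, *Statist. Sinica*, **25**(2015), 1133–1144.

[6] Csörgő, S., Deheuvels, P. & Mason, D., Kernel estimates of the tail index of a distribution, *Ann. Statist.*, **13**(1985), 1050–1077.

[7] Drees, H., Weighted approximations of tail processes for β-mixing random variables, *Ann. Appl. Probab.*, **10**(2000), 1274–1301.

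[8] Drees, H., Minimax risk bounds in extreme value theory, *Ann. Statist.*, **29**(2001), 266–294.

[9] Drees, H., Segers, J. & Warchoł, M., Statistics for tail processes of Markov chains, *Extremes*, **18**(2015), 369–402.

[10] Gaïffas, S., Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.*, **14**(2005), 1–27.

[11] Goldie, C. M., Implicit renewal theory and tails of solutions of random equations, *Ann. Appl. Probab.*, **1**(1991), 126–166.

[12] Hall, P. & Welsh, A. H., Best attainable rates of convergence for estimates of parameters of regular variation, *Ann. Statist.*, **12**(1984), 1079–1084.

[13] Hill, B. M., A simple general approach to inference about the tail of a distribution, *Ann. Statist.*, **3**(1975), 1163–1174.

[14] Juditsky, A. & Nemirovski, A., Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, *Appl. Comput. Harmon. Anal.*, **27**(2009), 157–179.

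[15] Kesten, H., Random difference equations and renewal theory for products of random matrices, *Acta Math.*, **131**(1973), 207–248.

[16] Kevei, P., Implicit renewal theory in the arithmetic case, *J. Appl. Probab.*, **54**(2017), 732–749.

[17] Lederer, J., Sabourin, A. & Taheri, M., Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees, arXiv:2505.22371, 2025.

[18] Pan, J., Some results on estimation of the tail index of a distribution, *Chin. Ann. of Math.*, **19B**:2(1998), 239–248.

[19] Ransford, T., Potential theory in the complex plane, Cambridge University Press, 1995.

[20] Tsybakov, A. B., Introduction to nonparametric estimation, Springer, 2009.
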